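# Efficient contour instruments for partially linear models: the transform zeros carry all the information

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially linear model with independent treatment noise, each zero of the noise moment-generating function yields an instrument that stays valid under first-stage error. This paper shows that these instruments exhaust the information that survives an arbitrarily slow first stage.

Let the first-stage error be controlled through an exponential moment of order $\lambda$. For every sub-Gaussian noise law and all but countably many $\lambda$, the minimax asymptotic variance is $\sigma^2/I$. Here $\sigma^2$ bounds the outcome-noise variance, and $I$ is the squared norm of the projection of the treatment noise on the instruments of the zeros with $|\mathrm{Re}\,z|<\lambda/2$. Two-stage least squares on the zeros of the empirical transform approaches this bound without knowledge of the noise law.

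The zeros also determine the rate. If their distance $\rho$ from the imaginary axis lies between $\lambda/2$ and $\lambda$, the minimax error is $n^{-(1-\rho/\lambda)+o(1)}$. If $\rho>\lambda$, uniformly consistent estimation is impossible.

For bounded noise and bounded first-stage error, all zeros count. Under a mild Fourier condition, the oracle variance is then attainable exactly when the noise has infinite Fisher information. For a symmetric two-component Gaussian mixture, the efficient instrument is the Jacobi elliptic sine.

## 1 Introduction

The partially linear model describes observations $O=(X,T,Y)$ by

$$T=g_0(X)+\eta,\qquad Y=q_0(X)+\theta_0\eta+\xi,\qquad E[\xi\mid X,T]=0. \tag{1}$$

Suppose that $\eta$ is independent of $X$ with variance $v$, and that $\xi$ has conditional variance $\sigma^2$. An oracle who knows $g_0$ and $q_0$ estimates $\theta_0$ with asymptotic variance $\sigma^2/v$. Double machine learning matches the oracle when both regressions are learned at rate $o(n^{-1/4})$ [Robinson, 1988, Chernozhukov et al., 2018].

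CausalSmith [2026] showed that root-$n$ estimation needs no such rate when the regressions are bounded and the noise is sub-Gaussian with a nonzero higher cumulant. The transform $M(z)=Ee^{z\eta}$ then has a complex zero $\zeta$, and $Ee^{\zeta(\eta+d)}=0$ for every shift $d$. Hence $e^{\zeta Z}$ is a valid instrument for the residual $Z=T-\bar g(X)$, even if the supplied regression estimate, or *code*, $\bar g$ is inconsistent. The resulting risk bounds are $c/n$ and $C/n$, with unrelated constants.

A noise law typically has many zeros. How much information do they carry together, and can any other method extract more? Four results answer this question.

1. **The zeros give the exact constant.** The minimax variance under an arbitrarily slow first stage is $\sigma^2$ divided by the squared norm of the projection of $\eta$ on the zero instruments of finite variance (Theorems 1 and 3). The lower bound covers all estimators, including those that know the noise law.

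2. **The zero-free strip gives the exact exponent.** If the code error has an exponential moment of order $\lambda$, the minimax error has exponent $\min\{1/2,(1-\rho/\lambda)_+\}$ (Theorem 2). For Bernoulli$(p)$ noise, $\rho=|\mathrm{logit}\,p|$. An unbalanced randomization can therefore lose the root-$n$ rate, while a balanced one keeps it for every $\lambda$.

3. **Robustness can be free.** For uniform, triangular, truncated normal and bounded discrete noise with bounded code error, the minimax variance equals the oracle variance. For noise with finite Fisher information it never does (Theorem 4).

4. **The mixture benchmark has a closed form.** For $\frac12N(-1,1)+\frac12N(1,1)$, the efficient instrument is an elliptic sine, and the minimax variance is about $11.9$ times the oracle variance (Proposition 2).

**The method in brief.** The estimator finds the zeros of the empirical residual transform in a rectangle and runs two-stage least squares with the corresponding exponentials. Equivalently, it inserts a fitted polynomial weight into the contour integral of CausalSmith [2026].

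The converse is a spectral synthesis argument. Every function of the noise that is orthogonal to the zero instruments can be imitated by confounding of arbitrarily small size. The key point is that, on a vertical strip, the inner factor of $M$ consists of its zeros and nothing else.

Section 2 discusses earlier work, and Section 3 defines the decision problem. Section 4 introduces the information of a set of zeros. Section 5 gives the estimator and the main theorems. Sections 6 and 7 evaluate the bound, and Section 8 lists limitations. The proofs are in the appendices.

## 2 Related work

The oracle variance is the homoskedastic efficiency bound of Chamberlain [1992]. Minimax analysis with supplied nuisance estimates was introduced by Balakrishnan et al. [2023]. Gu et al. [2026] and Hu and Simchi-Levi [2026] give rates for the partially linear model in terms of the errors of black-box learners. Mackey et al. [2018] and Jin et al. [2025] use non-Gaussian treatment noise to obtain orthogonality of higher, but finite, order.

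The closest work is CausalSmith [2026]. The zero instruments, the factorization in Lemma 1, the unweighted contour ratio and the mixture benchmark all come from there. Its lower bound holds the regressions fixed, so it measures only the difficulty of the oracle problem.

| Feature | CausalSmith [2026] | This paper |
|---|---|---|
| Role of zeros | Sufficient for the root-$n$ rate | Determine the exponent and the constant |
| Treatment-code error | Bounded | Bounded, or with one exponential moment |
| Weights on zeros | By multiplicity | Efficient and estimated |
| Lower bound | Oracle submodel | Least favorable confounding |

Escanciano and Terschuur [2026] study the variance cost of second-order orthogonality. They show that it is infinite in the partially linear model with continuous controls, defined by a conditional mean restriction. The present results give the cost of exact insensitivity to the first stage when the noise is independent.

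Projecting a score on the functions whose mean vanishes for every value of a latent variable is classical [Bickel et al., 1993, Bonhomme, 2012]. Waterman and Lindsay [1996] and Bonhomme et al. [2024] develop finite-order versions, and optimal weighting of finitely many moments is due to Hansen [1982]. Links between transform zeros and unbiased estimators of zero in location families appear in Bondesson [1975] and Mattner [1992]. The contribution here is to show that the zeros account for the whole projection, to determine which zeros count, and to prove matching minimax bounds.

The analytic tools are also classical. Lemma 3 adapts the outer-function argument of Beurling [1949], and the obstruction at infinity that it excludes goes back to Nyman [1950]. Lemma 4 is a form of the approximation theorems of Schwartz [1947] and Malgrange [1956]. Both are proved in the form needed.

## 3 Setup and assumptions

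**Definition 1 (Reference law and residuals).** Fix positive constants $\psi,\sigma,C_\theta,C_b,C_D$. Fix a centered law $Q$ on $\mathbb R$ with variance $v>0$ and $\int e^{x^2/\psi^2}dQ\le2$, and put $M(z)=\int e^{zx}Q(dx)$. The covariate space supports a nonatomic probability measure. The codes $\bar g,\bar q$ are fixed bounded measurable functions. Write

$$D=g_0(X)-\bar g(X),\qquad b=q_0(X)-\bar q(X),$$
$$Z=T-\bar g(X)=\eta+D,\qquad R=Y-\bar q(X)=\theta_0\eta+b+\xi.$$

The data are $n$ independent draws from (1). The assumptions depend on a radius $\varepsilon>0$.

**Assumption 1 (Treatment noise).** The noise $\eta$ is centered and independent of $X$, and $Ee^{\eta^2/\psi^2}\le2$. Its law is within Lévy distance $\varepsilon$ of $Q$.

**Assumption 2 (Outcome equation).** $|\theta_0|\le C_\theta$, $E[\xi\mid X,T]=0$ and $E[\xi^2\mid X,T]\le\sigma^2$.

**Assumption 3 (Outcome code).** $|b|\le C_b$ and $Eb^2\le\varepsilon$.

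**Definition 2 (Law classes).** For $\lambda>0$, the class $\mathcal P_\lambda(\varepsilon)$ consists of the laws that satisfy Assumptions 1 to 3 and
$$Ee^{\lambda|D|}\le1+\varepsilon.$$
The class $\mathcal P_{\rm bd}(\varepsilon)$ replaces this condition by $|D|\le C_D$ and $E|D|\le\varepsilon$.

The second class has the treatment-code condition of CausalSmith [2026]. For every $\lambda$, it is contained in $\mathcal P_\lambda(C\varepsilon)$ for a constant $C$.

**Definition 3 (Slow-code variance).** For a class $\mathcal P$, let $\mathfrak R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P(\hat\theta-\theta_0)^2$. Define

$$\underline V_\lambda=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}n\,\mathfrak R_n(\mathcal P_\lambda(\varepsilon)),\qquad \overline V_\lambda=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}n\,\mathfrak R_n(\mathcal P_\lambda(\varepsilon)).$$

Define $\underline V_{\rm bd}$ and $\overline V_{\rm bd}$ in the same way.

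The order of the limits describes a first stage that is consistent at no guaranteed rate. The quantity $\overline V$ bounds the limiting normalized risk for every sequence $\varepsilon_n\to0$. The quantity $\underline V$ bounds it from below when $\varepsilon_n\to0$ slowly enough.

## 4 Zero instruments and weighted contour moments

Let $S_a=\{z:|\mathrm{Re}\,z|<a\}$ for $0<a\le\infty$. The letter $x$ also denotes the identity function in $L^2(Q)$.

**Definition 4 (Zero information).** For $A\subset\mathbb C$, let $\mathcal J(A)\subset L^2(Q)$ be the closed real span of the real and imaginary parts of
$$x^je^{\zeta x},\qquad \zeta\in A\text{ a zero of }M\text{ of multiplicity greater than }j\ge0.$$
Let $I(A)$ be the squared norm of the projection of $x$ on $\mathcal J(A)$. Write
$$I(a)=I(S_a),\qquad \rho=\inf\{|\mathrm{Re}\,\zeta|:M(\zeta)=0\}\in[0,\infty].$$

The function $a\mapsto I(a)$ is nondecreasing, left-continuous and at most $v$. For $h\in L^2(Q)$, put $M_h(z)=\int h(x)e^{zx}Q(dx)$. Differentiating under the integral shows that

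$$h\perp\mathcal J(S_a)\iff M_h/M\text{ is holomorphic on }S_a. \tag{2}$$

Since $M_x=M'$, it follows that $I(a)>0$ exactly when $a>\rho$.

For a law in $\mathcal P_\lambda(\varepsilon)$ and $z\in S_\lambda$, define
$$F(z)=Ee^{zZ},\quad G(z)=E[Re^{zZ}],\quad H(z)=Ee^{zD},\quad B(z)=E[(b-\theta_0D)e^{zD}],$$
and put $L=G-\theta_0F'$.

**Lemma 1 (Factorization).** *On $S_\lambda$, $F=Ee^{z\eta}\cdot H$ and $L=Ee^{z\eta}\cdot B$. As $\varepsilon\to0$, one has $F\to M$, $H\to1$ and $B\to0$, uniformly over $\mathcal P_\lambda(\varepsilon)$ and over compact subsets of $S_\lambda$.*

Call $\Omega=\{|\mathrm{Re}\,z|<a_0,\ |\mathrm{Im}\,z|<t_0\}$ a *regular rectangle* if $M$ has no zero on its boundary $\Gamma$ and has $N\ge1$ zeros inside, counted with multiplicity. If $a_0<\lambda$ and $\varepsilon$ is small, then $L/F=B/H$ is holomorphic on $\overline\Omega$. Therefore

$$\oint_\Gamma z^k\,\frac{G}{F}\,dz=\theta_0\oint_\Gamma z^k\,\frac{F'}{F}\,dz,\qquad k=0,1,2,\dots \tag{3}$$

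The case $k=0$ is the contour identity of CausalSmith [2026]. The first $N$ cases together use all the enclosed instruments, in a form that stays stable when zeros collide.

**Lemma 2 (Contour basis).** *For a regular rectangle, the functions*
$$J_k(x)=\frac1{2\pi i}\oint_\Gamma\frac{z^ke^{zx}}{M(z)}\,dz,\qquad 0\le k<N,$$
*are real and span $\mathcal J(\Omega)$. Put $\mathbf s_k=\int xJ_k\,dQ$ and $\Sigma_{kl}=\int J_kJ_l\,dQ$. Then $\mathbf s_0=N$, and*
$$I_\omega(\Omega):=\mathbf s^\top(\Sigma+\omega\,\mathrm{Id})^{-1}\mathbf s\ \uparrow\ I(\Omega)\qquad\text{as }\omega\downarrow0.$$

Both lemmas are proved in Appendix C.

## 5 Main efficiency and rate results

**Algorithm 1 (Contour two-stage least squares).** The inputs are $\lambda$, a rectangle $\Omega$ and a ridge parameter $\omega>0$.

1. Define the trimmed average $\widetilde{\mathbb P}_n\phi=n^{-1}\sum_i\phi(O_i)\mathbf 1\{|Z_i|\le\lambda^{-1}\log n\}$. Put $\widehat F(z)=\widetilde{\mathbb P}_ne^{zZ}$ and $\widehat G(z)=\widetilde{\mathbb P}_n[Re^{zZ}]$.
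2. If $\widehat F$ vanishes somewhere on $\Gamma$ or has no zero in $\Omega$, return $0$. Otherwise let $\widehat N$ be its number of zeros in $\Omega$.
3. Form the vector $\widehat J$ with entries $\widehat J_k(x)=(2\pi i)^{-1}\oint_\Gamma z^ke^{zx}\widehat F(z)^{-1}dz$ for $0\le k<\widehat N$.
4. Compute
$$\widehat{\mathbf s}=\widetilde{\mathbb P}_n[Z\widehat J(Z)],\quad \widehat{\mathbf g}=\widetilde{\mathbb P}_n[R\widehat J(Z)],\quad \widehat\Sigma=\widetilde{\mathbb P}_n[\widehat J(Z)\widehat J(Z)^\top],\quad \widehat{\mathbf c}=(\widehat\Sigma+\omega\,\mathrm{Id})^{-1}\widehat{\mathbf s}.$$
5. Return $\widehat\theta=\widehat{\mathbf c}^\top\widehat{\mathbf g}/\widehat{\mathbf c}^\top\widehat{\mathbf s}$, clipped to $[-C_\theta,C_\theta]$.

The denominator is positive because $\widehat{\mathbf s}_0=\widehat N$. The algorithm uses neither the noise law nor the radius, and it does not split the sample.

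**Proposition 1 (Risk of the estimator).** *Let $\Omega$ be a regular rectangle with $a_0<\lambda/2$. For every sequence $\varepsilon_n\to0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\lambda(\varepsilon_n)}n\,E_P(\widehat\theta-\theta_0)^2\le\frac{\sigma^2}{I_\omega(\Omega)}.$$

The main theorem says that enlarging the rectangle and removing the ridge leaves nothing to improve. The convention is $\sigma^2/0=\infty$.

**Theorem 1 (The zeros carry all the information).** *For every $Q$ and every $\lambda>0$,*
$$\frac{\sigma^2}{I(\frac\lambda2+)}\le\underline V_\lambda\le\overline V_\lambda\le\frac{\sigma^2}{I(\frac\lambda2)}.$$
*In particular, $\underline V_\lambda=\overline V_\lambda=\sigma^2/I(\lambda/2)$ for all but countably many $\lambda$. The lower bound holds at every fixed $\varepsilon>0$. It remains true if $\eta\sim Q$ is known and $\xi\sim N(0,\sigma^2)$ is independent of $(X,T)$.*

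The half-width $\lambda/2$ is where the instrument $e^{\zeta Z}$ ceases to have a finite variance. Up to half-width $\lambda$ it still has a finite mean, and the next theorem shows that this heavy-tailed instrument gives the best possible exponent.

**Theorem 2 (The zero-free strip determines the rate).** *Let $\gamma=\min\{\tfrac12,(1-\rho/\lambda)_+\}$. For every $\delta>0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\le\varepsilon_0$ and all large $n$,*
$$n^{-2\gamma-\delta}\le\mathfrak R_n(\mathcal P_\lambda(\varepsilon))\le n^{-2\gamma+\delta}.$$
*If $\rho>\lambda$, then $\inf_n\mathfrak R_n(\mathcal P_\lambda(\varepsilon))>0$ for every $\varepsilon>0$. The lower bounds remain true if $\eta\sim Q$ is known.*

For centered Bernoulli$(p)$ noise, the zeros solve $e^z=-(1-p)/p$, so $\rho=|\mathrm{logit}\,p|$. The centered functions form a one-dimensional space, so $I(a)=p(1-p)$ for $a>\rho$. The three regimes are as follows.

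| Allocation | Minimax mean-squared error |
|---|---|
| $\rho<\lambda/2$ | Oracle value $\sigma^2/\{np(1-p)\}$, in the sense of Definition 3 |
| $\lambda/2<\rho<\lambda$ | $n^{-2(1-\rho/\lambda)+o(1)}$ |
| $\rho>\lambda$ | Bounded away from zero |

The last row shows that the range bound in CausalSmith [2026] cannot simply be dropped. Non-Gaussian noise and a small $L^1$ code error do not by themselves permit consistent estimation. With the range bound, every zero becomes usable.

**Theorem 3 (Bounded code error).** *For every $Q$, $\overline V_{\rm bd}\le\sigma^2/I(\infty)$. If $Q$ has compact support, then for every $C_D>0$,*
$$\underline V_{\rm bd}=\overline V_{\rm bd}=\sigma^2/I(\infty).$$

The proofs of this section's results are in Appendix C.

## 6 Comparison with the oracle benchmark

The ratio $I(\infty)/v$ is the share of the oracle information that survives a slow first stage. Let $\mathcal I(Q)=\int p'^2/p$ if $Q$ has a density $p$ that is absolutely continuous on $\mathbb R$, and let $\mathcal I(Q)=\infty$ otherwise.

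Call $Q$ *ordinary smooth* if there are $c,A,T_0>0$ such that every real interval of length $T_0$ contains a point $t$ with $|M(it)|\ge c(1+|t|)^{-A}$. This holds whenever $Q$, or one of its distributional derivatives, is a finite signed measure with an atom. Indeed, by Wiener's lemma, the squared modulus of the Fourier transform of such a measure has averages over long intervals that converge to a positive limit, uniformly in the position of the interval.

**Theorem 4 (When robustness is free).**

*(a) For every $Q$, $I(\infty)\le v-1/\mathcal I(Q)$.*

*(b) Let $Q$ be compactly supported and ordinary smooth. Then $h\in L^2(Q)$ is orthogonal to all zero instruments if and only if $hQ$ is a finite linear combination of $Q$ and its derivatives. Moreover,*
$$I(\infty)=v\iff\mathcal I(Q)=\infty.$$

The proof is in Appendix C. Together with Theorem 3, part (b) gives oracle efficiency at any first-stage rate for every bounded noise law with an atom. It does the same for the uniform, truncated normal, triangular and Epanechnikov laws.

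A little more smoothness is costly. For the biweight density $p=\frac{15}{16}(1-x^2)_+^2$, derivatives of order three or more are singular at the endpoints, and any combination involving $p''$ has infinite norm in $L^2(1/p)$. The orthogonal complement of the instruments is therefore spanned by $1$ and $p'/p$. Hence $I(\infty)=\frac17-\frac1{10}$, and exactly 30% of the oracle information survives.

## 7 Explicit mixture and uniform benchmarks

Let $\vartheta_1$ and $\vartheta_4$ be the Jacobi theta functions with nome $\mathsf q$:
$$\vartheta_1(u)=2\sum_{j\ge0}(-1)^j\mathsf q^{(j+1/2)^2}\sin\{(2j+1)u\},\qquad\vartheta_4(u)=\sum_{j\in\mathbb Z}(-1)^j\mathsf q^{j^2}e^{2iju}.$$
Let $\mathsf k$ and $\mathsf K$ be the associated elliptic modulus and quarter period.

**Proposition 2 (Elliptic sine instrument).** *Let $Q=\frac12N(-\Delta,s^2)+\frac12N(\Delta,s^2)$ with $\Delta,s>0$, and put $\mathsf q=\exp\{-\pi^2s^2/(2\Delta^2)\}$. For every $a>0$, the projection of $x$ on $\mathcal J(S_a)$ is*
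$$J^\star(x)=\Delta\,\frac{\vartheta_1}{\vartheta_4}\Big(\frac{\pi x}{2\Delta}\Big)=\Delta\sqrt{\mathsf k}\ \mathrm{sn}\Big(\frac{\mathsf Kx}{\Delta},\mathsf k\Big).$$
*For every $\lambda$ and $C_D$, all four variances in Definition 3 equal $\sigma^2/I$, where*
$$I=\frac{\Delta^2}{\pi}\int_0^\pi\frac{\vartheta_1(u)^2}{\vartheta_4(u)}\,du=2\Delta^2\sqrt{\mathsf q}\,\{1-\mathsf q+O(\mathsf q^2)\}.$$

The proof is in Appendix C. For $\Delta=s=1$, one finds $I\approx0.168$ against $v=2$.

A single instrument $J$ has variance factor $\int J^2dQ/(\int xJ\,dQ)^2$. For the ordinary sine $\sin\{\pi x/(2\Delta)\}$, this factor is $(1+\mathsf q)/(2\Delta^2\sqrt{\mathsf q})$. The sine instrument of CausalSmith [2026] is thus efficient up to a factor $1+O(\mathsf q^2)$. The term $\Delta^{-2}\exp\{\pi^2s^2/(4\Delta^2)\}$ in the upper bound of that paper's Lemma 7 is unavoidable as $n\to\infty$.

For uniform noise on $[-1,1]$, the weights matter much more. The zeros are $i\pi j$ for $j\ne0$, the instruments are orthonormal, and $|M'(i\pi j)|=1/(\pi|j|)$. With $m$ conjugate pairs enclosed, the unweighted contour ratio uses the instrument $J_0$. Its variance factor is
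$$\frac{\pi^2(m+1)(2m+1)}{12m},$$
which diverges as the contour grows. The efficient weights give $\pi^2/(2\sum_{j\le m}j^{-2})$, which decreases to the oracle value $3$.

## 8 Limitations and future work

The exact constants are limits as the radius tends to zero, and they require a consistent outcome code. The constant at a fixed positive radius is not determined here. Theorem 1 also leaves a gap at the jump points of $I$. The risk is a worst case over conditional variances at most $\sigma^2$, so it does not reflect gains from modeling heteroskedasticity.

For unbounded noise with a fixed range bound on the code error, the matching lower bound is proved only for the mixtures of Proposition 2. The lower bounds here hold the noise law fixed, and no such argument can cover every case. If $Q$ is known to be a centered discrete Gaussian on $\mathbb Z$ and $C_D<1/2$, rounding $Z$ recovers $\eta$ and gives the oracle variance. Yet $h=Q(\cdot-1)/Q$ has $M_h=e^zM$, so (2) gives $I(\infty)<v$.

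## Appendices

## A Analytic synthesis lemmas

Three classical facts are used.

- **(F1)** A bounded holomorphic function $f\not\equiv0$ on the disk is the product of a Blaschke product, a singular inner function and an outer function, and $\log|f|$ is integrable on the circle. Dividing $f$ by a Blaschke product formed from some of its zeros leaves a bounded function. The singular measure vanishes on every open arc across which $f$ continues analytically [Garnett, 2007, Chapter II].
- **(F2)** An entire quotient of functions of exponential type has exponential type. A function of exponential type that is bounded on a line has completely regular growth. The indicator of a product is the sum of the indicators when one factor has completely regular growth [Levin, 1964, Chapters I, III and V].
- **(F3)** Let $(t_j)_{j\in\mathbb Z}$ be a separated real sequence with $t_j=cj+O(1)$ and $c>0$. An entire function of exponential type zero that is bounded on this sequence is bounded on the real line, and hence constant [Duffin and Schaeffer, 1945].

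Below, $\varphi_s$ is the $N(0,s^2)$ density.

**Lemma 3 (Synthesis in a strip).** *Let $0<a_1<a<\infty$, let $h\perp\mathcal J(S_a)$, and let $\kappa$ be a smooth, compactly supported probability density. Then*
$$\inf_\nu\int\{(hQ)*\kappa-Q*\nu\}^2e^{2a_1|x|}\,dx=0,$$
*where $\nu$ ranges over bounded real functions of compact support.*

*Proof.* Both $M$ and $M_h$ are bounded on every vertical strip of finite width. Transfer (F1) to $S_a$ by a conformal map.

*Step 1: $M$ has no singular factor.* Since $M$ is entire, its singular measure can charge only the boundary points $\pm i\infty$. The map $w=e^{-i\pi z/(2a)}$ takes $S_a$ onto the right half-plane, where the singular factor has the form $\exp(-c_+w-c_-/w)$ with $c_\pm\ge0$. Hence
$$\log|M(it)|\le C-c_+e^{\pi t/(2a)}-c_-e^{-\pi t/(2a)}.$$
Now apply (F1) on the shifted strip $0<\mathrm{Re}\,z<2a$, whose boundary contains the imaginary axis. Harmonic measure from the point $a$ has density proportional to $1/\cosh\{\pi t/(2a)\}$ on that axis. Integrability of $\log|M(it)|$ against this density forces $c_\pm=0$.

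Thus $M=\mathsf B\mathsf O$ on $S_a$, with $\mathsf B$ a Blaschke product and $\mathsf O$ outer. By (2) and (F1), $M_h/\mathsf B$ is bounded on $S_a$.

*Step 2: approximate division.* Let $\mathsf E_j$ be the outer function that has boundary modulus $\min(1,j|M|)$ and is positive at $0$. Then $|\mathsf E_j|\le1$. Dominated convergence in its integral representation gives $\mathsf E_j\to1$ pointwise on $S_a$. The outer function $\mathsf E_j/\mathsf O$ has modulus at most $j$. Therefore $\Phi_j=\mathsf E_jM_h/M$ is bounded and holomorphic on $S_a$.

*Step 3: inversion.* The transform $\widehat\kappa(z)=\int e^{zx}\kappa(x)dx$ decays faster than any power of $\mathrm{Im}\,z$, uniformly on $S_a$. By Cauchy's theorem,
$$\nu_j(x)=\frac1{2\pi}\int e^{-(c+it)x}(\Phi_j\widehat\kappa)(c+it)\,dt$$
does not depend on $c\in(-a,a)$. So $|\nu_j(x)|\le C_{j,a'}e^{-a'|x|}$ for every $a'<a$.

The function $(hQ)*\kappa-Q*\nu_j$ has transform $(1-\mathsf E_j)M_h\widehat\kappa$. By Plancherel's theorem on the lines $\mathrm{Re}\,z=\pm a_1$ and dominated convergence, it tends to zero in $L^2(e^{2a_1|x|}dx)$. Convolution with $Q$ is bounded on this space, so $\nu_j$ may be replaced by its real part and cut off outside a large interval. ∎

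**Lemma 4 (Local synthesis).** *Let $Q$ have compact support and let $h\perp\mathcal J(\mathbb C)$. Then $\Phi=M_h/M$ is entire of exponential type zero. If $\kappa$ is a smooth probability density supported in $(-r,r)$, then*
$$\inf_\nu\int\{(hQ)*\kappa-Q*\nu\}^2dx=0,$$
*where $\nu$ ranges over bounded real functions supported in $[-r,r]$.*

*Proof.* Assume $h\ne0$. By (2), $\Phi$ is entire. Let $[x_-,x_+]$ be the convex hull of the support of $Q$. The indicator of $M$ in direction $\phi$ is $\max(x_-\cos\phi,x_+\cos\phi)$, and that of $M_h$ is no larger. By (F2), $\Phi$ has exponential type and a nonpositive indicator, so its type is zero. Writing $\Phi=\sum_k\phi_kz^k$, we have $(k!\,|\phi_k|)^{1/k}\to0$.

Let $J\in L^2(\mathbb R)$ be orthogonal to every admissible $Q*\nu$. It suffices to show that $J$ is orthogonal to $(hQ)*\kappa$. Define two functions in $L^2(\mathbb R)$ by
$$u(d)=\int J(x+d)\,Q(dx),\qquad u_h(d)=\int J(x+d)h(x)\,Q(dx).$$
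Then $u=0$ almost everywhere on $(-r,r)$. The Fourier transform of $u_h$ is $\Phi(it)$ times that of $u$. Since $\sum_k|\phi_k||t|^k\le Ce^{|t|}$, Fourier inversion gives
$$u_h*\varphi_s=\sum_k\phi_k\,(u*\varphi_s)^{(k)}.$$

Fix $|d|<r$ and put $r'=(r-|d|)/3$. For complex $w$ with $|w-d|\le r'$ and real $y$ with $|y|\ge r$,
$$\mathrm{Re}\,(w-y)^2\ge(|y-d|-r')^2-r'^2\ge|y-d|^2/3.$$
By Cauchy–Schwarz, the entire function $u*\varphi_s$ therefore tends to zero uniformly on this disk as $s\to0$. Cauchy's estimates give
$$|u_h*\varphi_s(d)|\le\Big(\sum_k|\phi_k|\,k!\,r'^{-k}\Big)\sup_{|w-d|\le r'}|u*\varphi_s(w)|\longrightarrow0.$$
Since $u_h*\varphi_s\to u_h$ in $L^2$, it follows that $u_h=0$ almost everywhere on $(-r,r)$. Hence $\langle J,(hQ)*\kappa\rangle=\int u_h\kappa=0$. ∎

**Lemma 5 (Division in the zero-free strip).** *Let $0<a<\rho$ and $s>0$. There is a real function $k$ with $|k(x)|\le Ce^{-a|x|}$ and $Q*k=(xQ)*\varphi_s$.*

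*Proof.* Sub-Gaussianity gives $|M(z)|\le Ce^{C|z|^2}$. Hadamard's factorization then yields $\sum_\zeta|\zeta|^{-3}<\infty$ and
$$\frac{M'(z)}{M(z)}=c_0+c_1z+\sum_\zeta\frac{z^2}{\zeta^2(z-\zeta)},$$
where the zeros are repeated by multiplicity. For $|\mathrm{Re}\,z|\le a$, we have $|z-\zeta|\ge\rho-a$, and so $|\zeta|\le|z-\zeta|\{1+|z|/(\rho-a)\}$. Thus $|M'/M|\le C(1+|z|)^3$ on this closed strip. Put
$$k(x)=\frac1{2\pi}\int e^{-itx}\,\frac{M'}{M}(it)\,e^{-s^2t^2/2}\,dt.$$
This function is real. Moving the line of integration to $\mathrm{Re}\,z=\pm a$ gives the decay bound, and comparing Fourier transforms gives the convolution identity. ∎

## B Empirical-process and lower-bound lemmas

Put $U=R-\theta_0Z=b-\theta_0D+\xi$. Then $L(z)=E[Ue^{zZ}]$, and its empirical version is $\widehat L=\widehat G-\theta_0\widehat F'=\widetilde{\mathbb P}_n[Ue^{zZ}]$.

**Lemma 6 (Trimmed transforms).** *Let $0<a<\lambda$ and let $\mathcal K\subset S_a$ be compact. Uniformly over $\mathcal P_\lambda(1)$:*

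*(i) $\sup_{\mathcal K}(|E\widehat F-F|+|E\widehat L-L|)\le Cn^{-(1-a/\lambda)}$;*

*(ii) $E\sup_{\mathcal K}(|\widehat F-F|+|\widehat L-L|)^2\le C\{n^{-1}+n^{-2(1-a/\lambda)}\}$;*

*(iii) $P(\sup_{\mathcal K}|\widehat F-F|>t)=o(1/n)$ for every $t>0$.*

*Proof.* Choose $a'<a$ and a compact neighborhood $\mathcal K'\subset S_{a'}$ of $\mathcal K$. Put $c=\lambda-(a-a')<\lambda$ and $\ell_n=\lambda^{-1}\log n$. Since $E[U^2\mid X,T]\le C(1+D^2)$, we have $E[(1+U^2)e^{c|Z|}]\le C$.

For $z\in\mathcal K'$, both trimming biases are at most $Ce^{-(c-a')\ell_n}=Cn^{-(1-a/\lambda)}$. This proves (i). Both variances are at most $Cn^{-1}e^{(2a'-c)_+\ell_n}$, and $2a'-c\le2a-\lambda$. For holomorphic $\phi$ and $m\ge1$, the mean value inequality gives $\sup_{\mathcal K}|\phi|^m\le C\int_{\mathcal K'}|\phi|^m$, with respect to area. Taking $m=2$ proves (ii).

The summands of $\widehat F(z)$ are bounded by $n^{a/\lambda}$ and have bounded absolute mean. Rosenthal's inequality and the bias bound give
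$$E|\widehat F(z)-F(z)|^m\le C_m\,n^{-(1-a/\lambda)m/2}\qquad(m\ge2,\ z\in\mathcal K').$$
Take $m$ large, and apply the mean value and Markov inequalities to obtain (iii). ∎

Call a law $\mu$ on $\mathbb R$ *admissible* for $\mathcal P_\lambda(\varepsilon)$ if $\int e^{\lambda|d|}\mu(dd)<1+\varepsilon$. Call it admissible for $\mathcal P_{\rm bd}(\varepsilon)$ if it is supported in $[-C_D,C_D]$ and $\int|d|\,\mu(dd)<\varepsilon$. In the next two lemmas, $\mathcal P$ is either class.

A *latent experiment* draws $\theta$ from a prior on $[-C_\theta,C_\theta]$ and reveals $n$ conditionally independent copies of
$$Z=\eta+D,\qquad R=\theta\eta+b_\theta(D)+\xi.$$
Here $\eta\sim Q$ and $D\sim\mu$ are independent, $\mu$ is admissible, and $|b_\theta|\le\min(C_b,\sqrt\varepsilon)$. Given $(\theta,\eta,D)$, the variable $\xi$ has mean zero and second moment at most $\sigma^2$.

**Lemma 7 (Latent reduction).** *$\mathfrak R_n(\mathcal P)$ is at least the Bayes risk of any latent experiment. Only laws with $\eta\sim Q$ are needed.*

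*Proof.* The argument uses the fine-partition prior familiar from Robins and Ritov [1997]. Give $X$ a nonatomic law, and split its space into $K$ cells of equal mass. Draw $d_1,\dots,d_K$ independently from $\mu$. On cell $j$, set $g_0=\bar g+d_j$ and $q_0=\bar q+b_\theta(d_j)$, and generate $\eta$ and $\xi$ as in the latent experiment. By the law of large numbers, the resulting law lies outside $\mathcal P$ with prior probability $p_K\to0$.

With probability at least $1-n^2/K$, the covariates fall in distinct cells. Given such covariates, $\theta$ and the pairs $(Z_i,R_i)$ have exactly their joint law in the latent experiment. Any estimator may be clipped to $[-C_\theta,C_\theta]$. Its maximal risk is therefore at least $(1-n^2/K)$ times the Bayes risk, minus $4C_\theta^2p_K$. Let $K\to\infty$. ∎

**Lemma 8 (Information bound).** *Write $x=J^\star+h$ in $L^2(Q)$. Let $\kappa$ and $\mu_1$ be probability measures such that $\mu=(1-\alpha)\kappa+\alpha\mu_1$ is admissible, where $0<\alpha<1$. Suppose that $Q*\mu$ has a density $f$. Let $\nu$ be a signed measure with bounded density relative to $\mu$, and let $e$ be the Lebesgue density of $(hQ)*\kappa-Q*\nu$. Then*
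$$\liminf_{n\to\infty}n\,\mathfrak R_n(\mathcal P)\ge\sigma^2\Big\{\big(\|J^\star\|^2+\alpha v\big)^{1/2}+\Big(\int\frac{e^2}{f}\Big)^{1/2}\Big\}^{-2}.$$

*Proof.* Put $\beta=(1-\alpha)\,d\nu/d\mu$ and $W=\eta-\beta(D)$. Use the latent experiment with $b_\theta=-\theta\beta$ and independent $\xi\sim N(0,\sigma^2)$. It meets the bound on $b_\theta$ when $|\theta|\le n^{-1/4}$ and $n$ is large.

In this experiment $R=\theta W+\xi$, which has conditional density $p_\theta(y\mid Z)=E[\varphi_\sigma(y-\theta W)\mid Z]$. By Cauchy–Schwarz,
$$\frac{(\partial_\theta p_\theta)^2}{p_\theta}\le\sigma^{-4}E\big[W^2(y-\theta W)^2\varphi_\sigma(y-\theta W)\mid Z\big].$$
Both sides are continuous in $\theta$, and the right side integrates over $(y,Z)$ to the constant $EW^2/\sigma^2$. By generalized dominated convergence, the Fisher information $i(\theta)$ is continuous. Its value at zero is $E\chi(Z)^2/\sigma^2$, where $\chi(Z)=E[W\mid Z]$.

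Take the squared-cosine prior on $[-n^{-1/4},n^{-1/4}]$. The van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk below by $\{n\,Ei(\theta)+\pi^2\sqrt n\}^{-1}$. Lemma 7 then gives $\liminf_nn\,\mathfrak R_n\ge\sigma^2/E\chi^2$.

It remains to bound $\chi$. We have
$$\chi f=(xQ)*\mu-(1-\alpha)Q*\nu=\big\{(1-\alpha)(J^\star Q)*\kappa+\alpha(xQ)*\mu_1\big\}+(1-\alpha)e.$$
Let $A=J^\star(\eta)$ when $D$ is drawn from $\kappa$, and $A=\eta$ when it is drawn from $\mu_1$. The term in braces is $f\cdot E[A\mid Z]$, and $EA^2\le\|J^\star\|^2+\alpha v$. The Jensen and Minkowski inequalities finish the proof. ∎

## C Proofs of the main results

**Proof of Lemma 1.** The two identities follow from the independence of $\eta$ and $X$, together with $E[\xi e^{zZ}]=0$. For $z$ in a compact subset of $S_\lambda$,
$$|e^{zD}-1|+|De^{zD}|\le C(e^{\lambda|D|}-1).$$
Hence $|H-1|\le C\varepsilon$ and $|B|\le\sqrt\varepsilon+C\varepsilon$. Weak convergence under a common sub-Gaussian bound gives $Ee^{z\eta}\to M(z)$ locally uniformly. ∎

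**Proof of Lemma 2.** Each $J_k$ is real because $\Gamma$ and $M$ are symmetric under conjugation.

Map a polynomial $P$ of degree less than $N$ to the principal parts of $P/M$ at the zeros in $\Omega$. If all these parts vanish, then $P$ has $N$ zeros and is zero. The map is therefore a bijection between two spaces of dimension $N$. By the residue theorem, the $J_k$ have the same complex span as the zero instruments of $\Omega$.

The argument principle gives $\mathbf s_0=(2\pi i)^{-1}\oint_\Gamma M'/M=N$. Finally,
$$I_\omega(\Omega)=\max_{\mathbf c}\{2\mathbf c^\top\mathbf s-\mathbf c^\top\Sigma\mathbf c-\omega|\mathbf c|^2\}\ \uparrow\ \max_{J\in\mathcal J(\Omega)}\{2\langle x,J\rangle-\|J\|^2\}=I(\Omega).\qquad∎$$

**Proof of Proposition 1.** Take any sequence of laws in $\mathcal P_\lambda(\varepsilon_n)$. Since $2a_0<\lambda$, the set $\Gamma\cup(\Gamma+\Gamma)$ has a compact neighborhood $\mathcal K\subset S_\lambda$. By Lemmas 1 and 6(iii), there are events $\mathcal E_n$ of probability $1-o(1/n)$ on which $\sup_{\mathcal K}|\widehat F-M|=o(1)$. Here and below, $o(1)$ has a deterministic bound. Because of clipping, the complement of $\mathcal E_n$ contributes $o(1/n)$ to the risk.

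On $\mathcal E_n$, Rouché's theorem gives $\widehat N=N$ for large $n$. Also,
$$\widehat{\mathbf s}_k=\frac1{2\pi i}\oint_\Gamma z^k\frac{\widehat F'}{\widehat F}\,dz,\qquad\widehat\Sigma_{kl}=\frac1{(2\pi i)^2}\oint_\Gamma\oint_\Gamma\frac{z^kw^l\widehat F(z+w)}{\widehat F(z)\widehat F(w)}\,dz\,dw.$$
The same formulas with $M$ give $\mathbf s$ and $\Sigma$. Thus $\widehat{\mathbf s}=\mathbf s+o(1)$ and $\widehat{\mathbf c}=\mathbf c+o(1)$, where $\mathbf c=(\Sigma+\omega\,\mathrm{Id})^{-1}\mathbf s$.

Next, $\widehat{\mathbf g}_k-\theta_0\widehat{\mathbf s}_k=(2\pi i)^{-1}\oint_\Gamma z^k\widehat L/\widehat F\,dz$, and on $\Gamma$,
$$\frac{\widehat L}{\widehat F}=\frac BH+\frac{\widehat L-L}{\widehat F}-\frac BH\cdot\frac{\widehat F-F}{\widehat F}. \tag{4}$$
The first term integrates to zero against $z^k$, as in (3), and $B/H=o(1)$ on $\Gamma$. Put $J=\sum_k\mathbf c_kJ_k$ and $\delta_n=\sup_\Gamma(|\widehat F-F|+|\widehat L-L|)$. On $\mathcal E_n$, the error before clipping is
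$$\frac{\widetilde{\mathbb P}_n[UJ(Z)]-E[UJ(Z)]}{\mathbf c^\top\mathbf s}+o(1)\,\delta_n.$$

Apply Lemma 6 with $a\in(a_0,\lambda/2)$. It gives $E\delta_n^2=O(1/n)$ and shows that the numerator has mean $o(n^{-1/2})$. The variance of the numerator is at most $n^{-1}E[U^2J(Z)^2]$. Since $|J(x)|\le Ce^{a_0|x|}$,
$$E[U^2J(Z)^2]\le\sigma^2EJ(Z)^2+CE[(b^2+D^2)e^{2a_0|D|}]\le\sigma^2EJ(Z)^2+C\varepsilon_n.$$
Moreover, $EJ(Z)^2\to\mathbf c^\top\Sigma\mathbf c$ because $F\to M$ on $\Gamma+\Gamma$. Clipping does not increase the error. The claim follows from $\mathbf c^\top\Sigma\mathbf c\le\mathbf c^\top\mathbf s=I_\omega(\Omega)$. ∎

**Proof of Theorem 1.**

*Upper bound.* Assume $I(\lambda/2)>0$, since otherwise there is nothing to prove. Proposition 1 holds for every sequence $\varepsilon_n\to0$, so a diagonal argument gives $\overline V_\lambda\le\sigma^2/I_\omega(\Omega)$. Let $\omega\downarrow0$. The zeros are countable, so regular rectangles can be chosen to increase to $S_{\lambda/2}$. Along them, $I(\Omega)\uparrow I(\lambda/2)$.

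*Lower bound.* Fix $\varepsilon>0$ and $\lambda/2<a_1<a$. Let $J^\star$ be the projection of $x$ on $\mathcal J(S_a)$, and put $h=x-J^\star$. Let $\mu_1$ have density $a_1e^{-2a_1|x|}$, and let $\kappa$ be a smooth density with sufficiently small support around zero.

Since $2a_1>\lambda$, the mixture $\mu=(1-\alpha)\kappa+\alpha\mu_1$ is admissible for all small $\alpha$. The density of $Q*\mu$ satisfies $f(x)\ge c\alpha e^{-2a_1|x|}$. Every bounded, compactly supported $\nu$ has bounded density relative to $\mu$.

For fixed $\alpha$, Lemma 3 therefore makes $\int e^2/f$ arbitrarily small. Lemma 8 gives
$$\liminf_nn\,\mathfrak R_n(\mathcal P_\lambda(\varepsilon))\ge\frac{\sigma^2}{I(a)+\alpha v}.$$
Let $\alpha\downarrow0$ and then $a\downarrow\lambda/2$. The monotone function $I$ has at most countably many jumps. ∎

**Proof of Theorem 2.**

*Upper bound.* The case $\rho\ge\lambda$ is trivial. Otherwise fix $a\in(\rho,\lambda)$ and a regular rectangle with $a_0<a$. Use the clipped unweighted ratio $\widehat{\mathbf g}_0/\widehat{\mathbf s}_0$, with the fallback value $0$ of Algorithm 1. Put $m_0=\min_\Gamma|M|$, and define $\delta_n$ as in the proof of Proposition 1.

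For small $\varepsilon$, Lemma 1 gives $|F-M|\le m_0/4$ on $\Gamma$ and $|H|\ge1/2$ on $\overline\Omega$. If $\delta_n\le m_0/4$, then $\widehat{\mathbf s}_0=N$, and (4) bounds the error by $C\delta_n$. If $\delta_n>m_0/4$, clipping gives the same bound. By Lemma 6(ii), the risk is at most $C\{n^{-1}+n^{-2(1-a/\lambda)}\}$. Take $a$ close to $\rho$.

*Lower bound.* If $\rho\le\lambda/2$, Theorem 1 and $I\le v$ give $\mathfrak R_n\ge c/n$. In the remaining cases, choose $a<\rho$ and $\lambda'>\lambda$ as follows.

- If $\lambda/2<\rho\le\lambda$, take $\lambda'/2<a<\rho$.
- If $\rho>\lambda$, take $\lambda'<a<\rho$.

Let $\mu_0$ put mass $1-\alpha$ at zero and mass $\alpha$ on the Laplace density $\frac{\lambda'}2e^{-\lambda'|x|}$. For small $s$ and $\alpha$, the law $\mu=\varphi_s*\mu_0$ is admissible. Its density lies between two positive multiples of $e^{-\lambda'|x|}$. Bayes' formula then shows that $E[\eta^2\mid Z]$ is bounded.

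With $k$ from Lemma 5, put $\nu=k*\mu_0$ and $\beta=\nu/\mu$. Then $Q*\nu=(xQ)*\mu$, which means that
$$E[\eta-\beta(D)\mid Z]=0.$$
Also $|\nu(x)|\le Ce^{-\min(a,\lambda')|x|}$.

In the second case, $\beta$ is bounded. Put $\beta_n=\beta$ and $\tau=c$. In the first case, put
$$\ell=\frac{\log n}{\lambda'},\qquad\beta_n=\beta\mathbf 1_{[-\ell,\ell]},\qquad\tau=c\,e^{-(\lambda'-a)\ell}=c\,n^{-(1-a/\lambda')}.$$
Let $W=\eta-\beta_n(D)$ and $\chi(Z)=E[W\mid Z]$. In the second case $\chi=0$. In the first,
$$E\chi^2\le\int_{|x|>\ell}\frac{\nu^2}{\mu}\le Ce^{-(2a-\lambda')\ell}.$$
In both cases,
$$\tau\|\beta_n\|_\infty\le Cc,\qquad\tau^2E[W^2\mid Z]\le Cc^2,\qquad n\tau^2E\chi^2\le Cc^2, \tag{5}$$
with $C$ independent of $n$ and $c$.

Draw $W'$ from the conditional law of $W$ given $Z$, conditionally independently of $(\eta,D)$. Let $\xi_0\sim N(0,\sigma^2/2)$ be independent of everything else. For $\theta=\pm\tau$, set
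$$b_\theta=-\theta\beta_n,\qquad\xi=-\theta\{W'-\chi(Z)\}+\xi_0.$$
By (5), this is a latent experiment when $c$ is small. Its outcome is
$$R=\theta(W-W')+\theta\chi(Z)+\xi_0.$$

Given $Z$, the variable $W-W'$ is symmetric, so the first term has the same conditional law for both signs of $\theta$. The Kullback–Leibler divergence between the two $n$-sample laws is therefore at most $4n\tau^2E\chi^2/\sigma^2$. For small $c$ this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

The Bayes risk under the uniform prior on $\pm\tau$ is thus at least $\tau^2/2$, and Lemma 7 applies. In the second case, $\tau$ does not depend on $n$. In the first, take $a$ close to $\rho$ and $\lambda'$ close to $\lambda$. ∎

**Proof of Theorem 3.** The inclusion $\mathcal P_{\rm bd}(\varepsilon)\subset\mathcal P_\lambda(C\varepsilon)$ and Theorem 1 give $\overline V_{\rm bd}\le\sigma^2/I(\lambda/2)$. Let $\lambda\to\infty$.

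For the lower bound, let $J^\star$ be the projection of $x$ on $\mathcal J(\mathbb C)$, and put $h=x-J^\star$. Choose $r>0$ with $2r<\min(C_D,\varepsilon)$. Let $\kappa$ be a smooth density supported in $(-r,r)$, and let $\mu_1$ be uniform on $[-2r,2r]$. Every mixture $\mu$ of the two is admissible.

For $\nu$ as in Lemma 4, the function $e$ is supported in $\operatorname{supp}Q+[-r,r]$. On that set,
$$f\ge\frac{\alpha}{4r}\inf_{x\in\operatorname{supp}Q}Q\big((x-r,x+r)\big)>0,$$
by compactness. Lemma 4 makes $\int e^2/f$ arbitrarily small. Apply Lemma 8 and let $\alpha\downarrow0$. ∎

**Proof of Theorem 4.**

(a) Assume $\mathcal I(Q)<\infty$, and put $h=-p'/p$. Integration by parts gives $M_h=zM$. By (2), $h\perp\mathcal J(\mathbb C)$. Also $\langle x,h\rangle=1$ and $\|h\|^2=\mathcal I(Q)$. Bessel's inequality gives the bound.

(b) If $hQ$ is a finite combination of $Q$ and its derivatives, then $M_h/M$ is a polynomial, and (2) gives orthogonality.

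Conversely, let $h\perp\mathcal J(\mathbb C)$. By Lemma 4, $\Phi=M_h/M$ has exponential type zero. Since $M_h$ is bounded on the imaginary axis, ordinary smoothness supplies points $t_j\in[2jT_0,(2j+1)T_0]$ with $|\Phi(it_j)|\le C(1+|t_j|)^A$.

Suppose $\Phi$ is not a polynomial. By Hadamard's theorem it then has infinitely many zeros. Dividing out $\lceil A\rceil$ of them leaves a function of type zero that is bounded at the points $it_j$. By (F3) this function is constant, a contradiction. So $\Phi$ is a polynomial, and $hQ=\Phi(-\partial)Q$.

We now show that $\deg\Phi\ge1$ forces $\mathcal I(Q)<\infty$.

- If $\Phi=\phi_0+\phi_1z$ with $\phi_1\ne0$, then $Q'=(\phi_0-h)Q/\phi_1$ is a finite measure. So $Q$ has a density $p$. The same identity shows that $p$ is absolutely continuous, with $p'/p\in L^2(Q)$.

- If $\deg\Phi\ge2$, then $M(it)=O(t^{-2})$, so $Q$ has a bounded density $p$. Hence $hp\in L^2(\mathbb R)$, and Plancherel's theorem gives $p''\in L^2(\mathbb R)$. Let $p^*$ be the centered Hardy–Littlewood maximal function of $p''$. For all $x$ and $y$,
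$$0\le p(x+y)\le p(x)+yp'(x)+2y^2p^*(x).$$
The discriminant argument of Glaeser's inequality gives $p'^2\le8pp^*$. Since $p^*\in L^2$ and $p$ has compact support, $\mathcal I(Q)<\infty$.

If $\mathcal I(Q)=\infty$, it follows that only constants are orthogonal to $\mathcal J(\mathbb C)$. The centered function $x$ then lies in $\mathcal J(\mathbb C)$, so $I(\infty)=v$. The reverse implication is part (a). ∎

**Proof of Proposition 2.** The transform $M(z)=e^{s^2z^2/2}\cosh(\Delta z)$ has simple zeros at the odd multiples of $i\pi/(2\Delta)$. Let $p$ be the density of $Q$. Shifting the summation index and applying Poisson summation gives, with $u=\pi x/(2\Delta)$,
$$\sum_jp(x+2\Delta j)=\sum_j\varphi_s(x-\Delta+2\Delta j)=\frac{\vartheta_4(u)}{2\Delta},$$
$$\sum_j(-1)^j(x+2\Delta j)\,p(x+2\Delta j)=\Delta\sum_j(-1)^j\varphi_s(x-\Delta+2\Delta j)=\frac{\vartheta_1(u)}2.$$

Call $J$ antiperiodic if $J(x+2\Delta)=-J(x)$. For such $J$,
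$$\int J^2dQ=\int_0^{2\Delta}J^2\,\frac{\vartheta_4(u)}{2\Delta}\,dx,\qquad\int xJ\,dQ=\int_0^{2\Delta}J\,\frac{\vartheta_1(u)}2\,dx.$$
The weight $\vartheta_4$ is positive and continuous. By Fourier series, $\mathcal J(S_a)$ is therefore the space of all antiperiodic functions in $L^2(Q)$, for every $a>0$.

The two integrals show that the projection of $x$ is $\Delta\vartheta_1/\vartheta_4$, with the stated squared norm. The elliptic form is the identity $\vartheta_1(u)/\vartheta_4(u)=\sqrt{\mathsf k}\,\mathrm{sn}(2\mathsf Ku/\pi,\mathsf k)$. The expansion of $I$ follows from $\vartheta_1=2\mathsf q^{1/4}\{\sin u+O(\mathsf q^2)\}$ and $\vartheta_4=1-2\mathsf q\cos2u+O(\mathsf q^4)$.

Since $I(a)$ is constant, Theorems 1 and 3 give every claim about the variances except the lower bound on $\underline V_{\rm bd}$. For that bound, fix $0<r<\min(C_D,\varepsilon)$. Suppose $J\in L^2(Q)$ is orthogonal to the ratios $p(\cdot-d)/p$ for all $|d|\le r$. The Laplace transform of $\{J(y+\Delta)+J(y-\Delta)\}\varphi_s(y)$ is then entire and vanishes on an interval. So $J$ is antiperiodic.

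It follows that $h=x-J^\star$ lies in the closed span of these ratios. Hence there are finitely supported signed measures $\nu$ on $[-r,r]$ that make $\int(hp-Q*\nu)^2/p$ arbitrarily small. Apply Lemma 8 with $\kappa$ the point mass at zero and $\mu_1$ uniform on the support of $\nu$. Then $f\ge(1-\alpha)p$. Let $\alpha\downarrow0$. ∎

## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

A. Beurling. On two problems concerning linear transformations in Hilbert space. *Acta Mathematica*, 81, 1949.

P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

L. Bondesson. Uniformly minimum variance estimation in location parameter families. *Annals of Statistics*, 3, 1975.

S. Bonhomme. Functional differencing. *Econometrica*, 80, 2012.

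S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint, 2024.

CausalSmith. Contour instruments for partially linear models with cumulant-separated treatment noise. Manuscript, August 2026.

G. Chamberlain. Efficiency bounds for semiparametric regression. *Econometrica*, 60, 1992.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, 2018.

R. J. Duffin and A. C. Schaeffer. Power series with bounded coefficients. *American Journal of Mathematics*, 67, 1945.

J. C. Escanciano and J. R. Terschuur. The statistical cost of second-order orthogonality. arXiv:2611.25702, 2026.

J. B. Garnett. *Bounded Analytic Functions*. Revised first edition, Springer, 2007.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

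Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1982.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

J. Jin, L. Mackey, and V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. *Advances in Neural Information Processing Systems*, 2025.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*, 2018.

B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Annales de l'Institut Fourier*, 6, 1956.

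L. Mattner. Completeness of location families, translated moments, and uniqueness of charges. *Probability Theory and Related Fields*, 92, 1992.

B. Nyman. *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces*. Thesis, Uppsala, 1950.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 56, 1988.

L. Schwartz. Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics*, 48, 1947.

R. P. Waterman and B. G. Lindsay. Projected score methods for approximating conditional scores. *Biometrika*, 83, 1996.
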